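# Instrumental Processes in Nonlinear Time Series: An Exact Identification Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental process can identify the effect of a treatment process on an outcome process despite hidden confounding. The integrated covariance criterion and its successors assume that this effect is linear. We give a necessary and sufficient condition for identification when the structural equations are unknown nonlinear functions, monotone in their noise terms. The lag order may be unknown, and the noise may be arbitrarily dependent across time and coordinates. In vector autoregressions with independent, fully supported innovations, the integrated covariance criterion implies our condition. Our condition does not, however, require as many instruments as treatments. For a class of additive treatment equations, one binary instrument identifies the counterfactual response to any number of treatments exactly when its first-stage effects, together with the constant function, are linearly independent.

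## 1. Introduction

Instrumental variable (IV) methods have recently been adapted to systems in which instrument, treatment, outcome and confounder all have memory. Mogensen (2023) considers instrument processes $I$, treatments $A$ and outcomes $B$. If the outcome equation is linear and the integrated covariance $C_{AI}$ has full row rank, then $C_{BI}C_{AI}^-$ identifies the normalized effect $(I_b-\Phi_{BB})^{-1}\Phi_{BA}$. The lag order need not be known, but the rank condition forces $|I|\ge|A|$.

Thams et al. (2024) show that fewer instruments can suffice in a linear model of known order one. Later results work frequency by frequency (Reiter et al., 2024), allow incomplete observation (Reiter, 2026), or adjust flexibly for covariates (Yu et al., 2026). In all of them the effect is linear. In continuous time, Pennig et al. (2026) prove identification for Ornstein–Uhlenbeck processes, and give moment restrictions and an estimator for nonlinear drifts. Han (2021) treats sequences of binary treatments nonparametrically.

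This paper removes linearity and replaces the rank condition by a condition which is both necessary and sufficient (Theorem 7). What is identified is the whole counterfactual response of the outcomes, of which the normalized effect is a summary. The instrument may react to past treatments and outcomes, and neither stationarity nor moments are needed. In return, we use the whole observed law, we assume full support, and we assume that each equation is monotone in a scalar noise term.

We build on several ideas from static models. Monotone treatment equations underlie the control function approach (Imbens and Newey, 2009). Torgovitsky (2015), D'Haultfœuille and Février (2015) and Gunsilius (2023) obtain identification from discrete instruments by iterating the maps that switch the instrument, and the use of group orbits is due to D'Haultfœuille and Février. Caetano and Escanciano (2021) identify several effects from one instrument when the first stage varies with a covariate that enters the outcome equation separably. Uniqueness of triangular transport (Rosenblatt, 1952; Knothe, 1957) has been used to identify counterfactuals, for instance by Chen and Du (2025). The static results do not cover our problem, because the past modifies the first stage, is itself confounded, and enters the outcome equation in an unrestricted way at an unknown number of lags.

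Section 2 gives two examples and Section 3 defines the models. Section 4 states the criterion and evaluates it in several model classes. Section 5 considers competing explanations that specify only an outcome equation. Proofs are in the appendix.

## 2. Instrumental Variable Methods

In both examples, the instrument $Z_t$ is a sequence of fair coin flips, independent of a stationary Gaussian noise process $N$.

**Example 1 (The rank condition is not sufficient).** Let
$$X^A_{t+1}=Z_t+N^A_{t+1},\qquad X^B_{t+1}=\phi X^A_t+N^B_{t+1}.$$
Here $C_{AI}\neq0$, so $\phi$ is identified among linear models. However, $\sin(2\pi X_t^A)=\sin(2\pi N_t^A)$. The outcome function $\phi x+\sin(2\pi x)$ therefore also has residuals that are independent of the instrument.

**Example 2 (The rank condition is not necessary).** Let there be any number of treatments, with
$$X^\alpha_{t+1}=\tfrac12X_t^\alpha+\frac{Z_t}{1+\exp X_t^\alpha}+N^\alpha_{t+1},\qquad\alpha\in A.$$
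The matrix $C_{AI}$ has one column. Nevertheless, we will see that the effect of $A$ on $B$ is identified, whatever the form and finite order of the outcome equation. Changing the last coin shifts the latest treatments by a vector that depends on earlier treatments. Changing earlier coins alters that vector, and combinations of such changes produce a dense set of shifts.

## 3. Probabilistic Models

### 3.1 Time Series

For $t\in\mathbb Z$ we observe an instrument $Z_t=X_t^I$ in a closed set $\mathcal Z\subseteq\mathbb R^{|I|}$ and a vector $X_t=(X_t^A,X_t^B)\in\mathbb R^d$. We write $a=|A|$, $b=|B|$ and $d=a+b$. The *history* and the *window* of length $q$ are
$$H_t=\big((X_s)_{s\le t},(Z_s)_{s<t}\big),\qquad W_t^q=(X_{t-q+1},\dots,X_t).$$
Functions of a window are also regarded as functions of longer windows. The following support condition is assumed throughout.

**(S)** For every $t$, almost surely, the conditional law of $(Z_t,X_{t+1})$ given $H_t$ has support $\mathcal Z\times\mathbb R^d$.

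**Definition 3 (Models).** A *structural model* is a system
$$X^j_{t+1}=F_j(H_t,Z_t,N^j_{t+1}),\qquad j\in A\cup B.\tag{1}$$
Each $F_j$ is Borel, is jointly continuous in any finitely many arguments when the others are fixed, and is an increasing bijection of $\mathbb R$ in its last argument. Thus (1) defines the residuals $N$ from the observed process. The model *fits* if
$$Z_t\perp\!\!\!\perp (N_s)_{s>t}\mid H_t\qquad\text{for all }t.\tag{2}$$
It is an *IV model* if, for some finite $p$, its outcome equations have the form
$$X^\beta_{t+1}=f_\beta(W^p_t,N^\beta_{t+1}),\qquad\beta\in B.\tag{3}$$

Condition (2) is sequential exogeneity in the sense of Robins (1986). It holds if $Z$ is independent of $N$ and $X_t$ is a function of $N$ and $(Z_s)_{s<t}$. It also holds if $Z_t$ is randomized with probabilities that depend on $H_t$.

Equation (3) is the exclusion restriction, and $p$ may differ between models. All coordinates of $N$ may be functions of a common hidden process of any dimension and memory. Feedback from $B$ to $A$ is allowed.

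Given a history $\eta$, instrument values $z=(z_0,\dots,z_{k-1})$ and noise values $n=(n_1,\dots,n_k)$, let $\Psi_{\eta,z}(n)\in\mathbb R^{dk}$ be the next $k$ values of $X$ generated by (1). The *switching map*
$$\Sigma_{\eta,z,z'}=\Psi_{\eta,z'}\circ\Psi_{\eta,z}^{-1}$$
sends a path observed under $z$ to the path that the same noise would have produced under $z'$.

**Theorem 4 (Observational equivalence).** *Suppose that $F$ fits. Another structural model $\tilde F$ fits if and only if, for every $t$ and almost every value $\eta$ of $H_t$, the two models have the same switching maps $\Sigma_{\eta,z,z'}$ for all $k$ and all $z,z'\in\mathcal Z^k$.*

### 3.2 Causal Effects

**Definition 5 (Effect of $A$ on $B$).** Take a path of $X$ and compute its outcome residuals from (3). Replace the treatments at times $t,\dots,t+k-1$ by new values, and run (3) with the same residuals to obtain new outcomes at times $t+1,\dots,t+k$. The *effect of $A$ on $B$* is the map from the path and the new treatments to the new outcomes, for all $k$. It is *identified* if it is the same in all IV models that fit.

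The effect determines the law of the outcomes under such interventions. It also determines the normalized effect. Suppose that (3) is linear, with lag polynomials $\Phi_{BA}(\zeta)$ and $\Phi_{BB}(\zeta)$. The response to changing the treatments at one time point then has generating function $(I_b-\Phi_{BB}(\zeta))^{-1}\Phi_{BA}(\zeta)$. The normalized effect is the value of this rational function at $\zeta=1$.

## 4. Instrumental Processes

The rank condition says that no linear combination of treatments is unrelated to the instrument in the long run. The nonlinear counterpart concerns functions that the instrument cannot move. These resemble the autonomous elements of nonlinear control theory (Conte et al., 2007).

**Definition 6 (Instrumental process).** Suppose that an IV model fits. A continuous function $h$ of a finite window is *unresponsive* if the following holds for every $t$ and almost every value $\eta$ of $H_t$. For all $k$ and $n$, the value of $h$ at the end of the path $\eta$ continued by $\Psi_{\eta,z}(n)$ does not depend on $z\in\mathcal Z^k$.

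We say that $I$ is an *instrumental process* for $A\to B$ if no unresponsive function depends on the latest treatment vector in its window.

By Theorem 4, this is a property of the observed law. It may be checked in any model that fits.

**Theorem 7 (Main theorem).** *Suppose that an IV model fits. The effect of $A$ on $B$ is identified if and only if $I$ is an instrumental process for $A\to B$.*

We now make the condition explicit.

### 4.1 Vector Autoregressions

Consider a stationary VAR($p$) process on a finite set $V\supseteq I\cup A\cup B$, with the remaining coordinates hidden. Assume that
$$R(\zeta)=\Big(I_{|V|}-\sum_{k=1}^p\Phi_k\zeta^k\Big)^{-1}$$
exists for $|\zeta|\le1$. Let the innovations be i.i.d., with independent centered entries of finite variance and support $\mathbb R$. Impose the graphical conditions of Mogensen (2023): no edge enters $I$ from outside, and $\mathrm{de}(I)\cap\mathrm{pa}(B)\subseteq A\cup B$.

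**Theorem 8.** *The observed process satisfies (S), and an IV model with the true outcome equation fits. The process $I$ is instrumental if and only if $R_{AI}(\zeta)$ has full row rank for some $|\zeta|\le1$.*

With $\Theta$ the innovation covariance, $C_{AI}=R_{AI}(1)\Theta_{II}R_{II}(1)^T$. The integrated covariance criterion is therefore the case $\zeta=1$. In these processes it identifies the whole effect, even against nonlinear alternatives of any finite order. For linear alternatives, identification at other frequencies appears in Reiter et al. (2024).

### 4.2 Fewer Instruments than Treatments

Suppose that an IV model fits whose treatment equation is
$$X^A_{t+1}=G(H_t)+\Delta(W_t^p,Z_{t-p+1},\dots,Z_t)+N^A_{t+1},\tag{4}$$
with $\Delta$ continuous. Competing models need not have this form.

Let $D(w)$ be the set of differences $\Delta(w,z')-\Delta(w,z)$, where $z,z'\in\mathcal Z^p$ differ only in their last entry. Let $\mathcal D$ be the union of all the sets $D(w)$. Let $\mathcal D(w)$ be the union of $D(w')$ over windows $w'$ that differ from $w$ only in the latest treatment vector.

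Call $Q\subseteq\mathbb R^a$ *aperiodic* if no nonzero $c$ satisfies $c^TQ\subseteq\mathbb Z$. Every proper closed subgroup of $\mathbb R^a$ is annihilated by a nontrivial character, so $Q$ is aperiodic exactly when it generates a dense subgroup. A connected set that lies in no affine hyperplane is aperiodic.

**Theorem 9.**

1. *If $\Delta$ does not depend on lagged outcomes and $\mathcal D$ is aperiodic, then $I$ is instrumental.*
2. *If $\mathcal D(w)$ is aperiodic for a dense set of windows $w$, then $I$ is instrumental.*
3. *If (4) has finite memory, the instrument enters it only through $Z_t$, and $\mathcal D$ is not aperiodic, then $I$ is not instrumental.*

**Corollary 10 (One binary instrument).** *Let $\mathcal Z=\{0,1\}$, and suppose that an IV model fits in which*
$$X^A_{t+1}=G(W^p_t)+\delta(X^A_{t-p+1},\dots,X^A_t)\,Z_t+N^A_{t+1}.$$
*The effect of $A$ on $B$ is identified if and only if the functions $1,\delta_1,\dots,\delta_a$ are linearly independent.*

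**Proof.** We have $\mathcal D=\{0\}\cup\pm\delta(\mathbb R^{ap})$. If the continuous function $c^T\delta$ is integer valued, it is constant. If it is constant, a nonzero multiple of it is integer valued. Apply parts 1 and 3 of Theorem 9, and Theorem 7. ∎

This settles Examples 1 and 2. Part 2 also covers first stages that depend on past outcomes. If $|\mathcal Z|\ge2$, it holds for a residual set of continuous $\Delta$ in the compact-open topology. Indeed, fix a rational $w$ and two distinct sequences $z,z'$ as above, and vary the latest treatment. For an open dense set of $\Delta$, the resulting differences lie in no affine hyperplane.

### 4.3 Known Order

When the order is unknown, the instrument must enter every treatment equation of finite memory. Otherwise the residual of that equation is an unresponsive function of a window. When the order is known, indirect influence can suffice and exclusion can be dropped. We show this for the models
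$$X_{t+1}=m(X_t,Z_t)+N_{t+1},\qquad m\text{ continuous}.\tag{5}$$
Let $\Lambda$ be the smallest closed subgroup of $\mathbb R^d$ such that
$$m(x+g,z')-m(x,z)\in\Lambda\qquad\text{for all }g\in\Lambda\text{ and all }x,z,z'.\tag{6}$$

**Theorem 11.** *Suppose that $m$ fits. Another model $\tilde m$ of the form (5) fits if and only if $\tilde m-m$ depends on $x$ alone and is invariant under translation by $\Lambda$. Hence $m$ is identified up to a constant exactly when $\Lambda=\mathbb R^d$.*

For example, let $m(x,z)=\Phi x+\theta z$ with $z\in\{0,1\}$, where $\Phi$ is invertible with spectral radius below one. Then $\Lambda$ is the closed subgroup generated by the vectors $\Phi^k\theta$. If all $c^T\Phi^k\theta$ are integers, they are eventually zero. Thus $\Lambda=\mathbb R^d$ exactly when these vectors span $\mathbb R^d$. This is a controllability condition of the kind used for linear models by Thams et al. (2024) and Pennig et al. (2026).

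**Corollary 12.** *Let $|\mathcal Z|\ge2$. Fix a directed graph on $A\cup B$ and one instrument node $I$, with each node of $A\cup B$ counted among its own parents. Consider the continuous $m$ whose coordinates depend only on their parents. For an open dense set of them, $\Lambda$ is the coordinate subspace indexed by the descendants of $I$ in $A\cup B$.*

Generically, then, each equation is identified up to an additive function of the non-descendants of the instrument.

## 5. Time Series, General Case

Section 5 of Mogensen (2023) specifies only the outcome equation. We show that the same can be done for competing nonlinear explanations, provided the true confounding has sufficiently rich memory.

Suppose that an IV model of the form
$$X_{t+1}=m(W_t^p,Z_{t-p+1},\dots,Z_t)+N_{t+1}\tag{7}$$
fits, with $m$ continuous and continuously differentiable in $W_t^p$. Suppose that $N$ is stationary Gaussian and that
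$$N_{t+1}=\sum_{j\ge0}\Pi_jN_{t-j}+e_{t+1},\qquad\sum_j\|\Pi_j\|<\infty.$$
Here $e_{t+1}$ is centered Gaussian, has nonsingular covariance, and is independent of $(H_t,Z_t)$. Put $\Pi(\zeta)=\sum_j\Pi_j\zeta^j$.

**Theorem 13.** *Assume that $c(\zeta)\Pi(\zeta)$ is not rational for any nonzero polynomial row vector $c$. Let $\tilde f$ be outcome equations as in Definition 3, of any finite order, whose residuals satisfy*
$$Z_t\perp\!\!\!\perp(\tilde N^B_s)_{s>t}\mid H_t\qquad\text{for all }t.$$
*If $I$ is instrumental, then $\tilde f$ has the true effect of $A$ on $B$.*

The competing explanation may assign treatments by any mechanism, with noise of any dimension. The assumption on $\Pi$ holds, for example, when $\Pi_j=\frac12(j+1)^{-2}I_d$, since a rational function with summable coefficients has geometrically decaying coefficients.

## 6. Conclusion

In time series with monotone noise, the observed law determines how each path would respond to a change of instrument. The effect of the treatments is identified exactly when these responses preserve no continuous function of a window that depends on the latest treatment. This extends the integrated covariance criterion to nonlinear models and removes the need for as many instruments as treatments.

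Two results of Mogensen (2023) are not special cases of ours: the result for linear outcomes with an arbitrary true treatment mechanism, and the result for Hawkes processes. We have also not studied estimation.

## Appendix A. Proofs

Inverses of structural functions are taken in the noise argument. They are Borel and inherit the continuity in Definition 3, because $F_j^{-1}(y,x)<c$ exactly when $x<F_j(y,c)$, and likewise for $>$.

Iterating (S) shows that, for almost every history, the next $k$ values of $(Z_s,X_{s+1})$ have full conditional support. The same holds for $(Z_s,N_{s+1})$, since $(z,n)\mapsto(z,\Psi_{\eta,z}(n))$ is a homeomorphism. We use the following consequence.

**(C)** Suppose that an identity holds for almost every history at time $t+k$, and that its two sides are continuous in the last $k$ steps. Then it holds for every $k$-step continuation of almost every history at time $t$.

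### A.1 Proof of Theorem 4

Call a homeomorphism of $\mathbb R^\ell$ *triangular* if its $i$th coordinate depends only on the first $i$ arguments and is an increasing bijection in the $i$th. These maps form a group, which contains each $\Psi_{\eta,z}$ for $\ell=dk$. We include a proof of the classical uniqueness property in the form we need.

**Lemma 14.** *If triangular maps $T,T'$ send a probability measure $\mu$ with full support to the same measure, then $T=T'$.*

**Proof.** The triangular map $\varrho=T'^{-1}T$ preserves $\mu$. Suppose that $\varrho x\ne x$, and let $i$ be the first coordinate in which they differ. Along the orbit of $x$, the first $i-1$ coordinates are constant and the $i$th is strictly monotone. Thus $x$ is not recurrent. By Poincaré's recurrence theorem, $\varrho x=x$ almost everywhere. Continuity and full support give this everywhere. ∎

Put $T^k_{\eta,z}=\tilde\Psi_{\eta,z}^{-1}\circ\Psi_{\eta,z}$. This map converts the next $k$ residuals of $F$ into those of $\tilde F$. The switching maps agree exactly when $T^k_{\eta,z}$ does not depend on $z$.

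If this is so, every block $(\tilde N_{t+1},\dots,\tilde N_{t+k})$ is almost surely a function of $H_t$ and $(N_s)_{s>t}$. Hence (2) passes from $F$ to $\tilde F$.

Conversely, let both models fit. We use induction on $k$, for all $t$ simultaneously. For $k>1$,
$$T^k_{\eta,z}(n)=\Big(T^1_{\eta,z_0}(n_1),\;T^{k-1}_{\eta',(z_1,\dots,z_{k-1})}(n_2,\dots,n_k)\Big),$$
where $\eta'$ continues $\eta$ by $(z_0,\Psi_{\eta,z_0}(n_1))$. By the induction hypothesis at time $t+1$ and (C), for almost every $\eta$ this map depends on $z$ only through $z_0$. For $k=1$ the same statement is trivial. Write the map as $T_{\eta,z_0}$, so that almost surely
$$(\tilde N_{t+1},\dots,\tilde N_{t+k})=T_{H_t,Z_t}(N_{t+1},\dots,N_{t+k}).$$

Let $\mu_\eta$ and $\tilde\mu_\eta$ be the conditional laws of the two residual blocks given $H_t=\eta$. By (2), further conditioning on $Z_t$ changes neither law. So, for almost every $\eta$, the map $T_{\eta,z_0}$ sends $\mu_\eta$ to $\tilde\mu_\eta$ for conditionally almost every $z_0$. By (S), these $z_0$ are dense in $\mathcal Z$ and $\mu_\eta$ has full support. Lemma 14 shows that all these maps coincide, and continuity extends this to every $z_0$. ∎

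### A.2 Proof of Theorem 7

*Sufficiency.* Let $I$ be instrumental and let $F$ be an IV model that fits. Consider two paths that agree before time $t$, have the same outcomes at $t$, and have the same outcome residuals at $t+1,\dots,t+k$. We claim that every unresponsive $h$ takes the same value on the two paths at time $t+k$.

For $k=0$ this is Definition 6. For $k\ge1$, let $n\in\mathbb R^b$ be the common residual at time $t+k$. For sufficiently long windows $w$, define
$$h'(w)=h\big(w,(0,f(w,n))\big),$$
where the appended entry has treatment $0$ and outcome $f(w,n)$. The function $h$ ignores the latest treatment. Hence $h(W_{s+1})=h'(W_s)$ on every path whose outcome residual at time $s+1$ is $n$. Any path in Definition 6 can be extended by one step with this residual, so $h'$ is unresponsive. Applying the induction hypothesis to $h'$ proves the claim.

Now let $\tilde F$ be another IV model that fits. For $\beta\in B$ and $\nu\in\mathbb R$, put
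$$h_{\beta,\nu}(w)=\tilde f_\beta^{-1}\big(w,f_\beta(w,\nu)\big).$$
This is a continuous function of a finite window. Evaluated $k$ steps after $\eta$, it is a coordinate of $T^{k+1}_{\eta,z}$. By Theorem 4 it is unresponsive.

Take a path and its counterfactual under $f$, as in Definition 5. They have the same $f$-residuals after time $t$. By the claim applied to the functions $h_{\beta,\nu}$, they also have the same $\tilde f$-residuals. The second path is therefore the counterfactual under $\tilde f$ as well.

*Necessity.* Let $h$ be unresponsive, with $h(w)\ne h(w')$ for two windows that differ only in the latest treatment. Fix $\beta\in B$, set
$$\tilde f_\beta(w,\nu)=f_\beta\big(w,\nu-h(w)\big),$$
and leave the other equations unchanged. This is an IV model with $\tilde N^\beta_{s+1}=N^\beta_{s+1}+h(W_s)$. Since $h$ is unresponsive, $T^k_{\eta,z}$ does not depend on $z$, so the model fits by Theorem 4.

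Change the latest treatment so that $w$ becomes $w'$, and let $\nu$ be the next $f_\beta$-residual. The two models give the next outcomes
$$f_\beta(w',\nu)\qquad\text{and}\qquad f_\beta\big(w',\nu+h(w)-h(w')\big).$$
These differ for every $\nu$. ∎

### A.3 Proof of Theorem 8

Let $\varepsilon$ denote the innovations. No edge enters $I$, so $Z$ is a VAR process driven by $\varepsilon^I$. Define
$$K(\zeta)=R_{AI}(\zeta)R_{II}(\zeta)^{-1}=\sum_{j\ge1}K_j\zeta^j.$$
This rational matrix has geometrically decaying coefficients and the same rank as $R_{AI}$ on the closed unit disc. We have
$$X^A_{t+1}=\sum_{j\ge1}K_jZ_{t+1-j}+N^A_{t+1},$$
where $N^A$ is a function of $\varepsilon^{V\setminus I}$. Use this as the treatment equation, defining the sum as zero on histories where it diverges.

Parents of $B$ outside $A\cup B$ are not descendants of $I$. Their contributions to the outcome equation, together with $\varepsilon^B$, form a residual $N^B$ that is also a function of $\varepsilon^{V\setminus I}$.

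The history $H_t$ contains $(Z_s)_{s<t}$ and is a function of these values and $\varepsilon^{V\setminus I}$. Independence of $Z$ and $\varepsilon^{V\setminus I}$ gives (2). Given all other innovations, $H_t$ is fixed and $(Z_t,X_{t+1})$ is an invertible affine function of $(\varepsilon_t^I,\varepsilon_{t+1}^{A\cup B})$. This gives (S), with $\mathcal Z=\mathbb R^{|I|}$.

Suppose that $K$ has full row rank at some point. It then has a right inverse over $\mathbb R(\zeta)$. For each $g\in\mathbb R^a$ there is consequently a Laurent series $\xi(\zeta)=\sum_{j\ge-r}\xi_j\zeta^j$ with $K(\zeta)\xi(\zeta)=g$. Change the instrument at time $s+j$ by $\xi_j$, for $-r\le j<0$.

Since $K(0)=0$, this changes $X_s^A$ by $g$ and changes no earlier treatment. It therefore changes no outcome up to time $s$. Starting sufficiently far in the past, we can arrange for the original window at time $s$ to be arbitrary. Every unresponsive function is thus invariant under all shifts of the latest treatment.

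If $K$ never has full row rank, there is a nonzero polynomial row vector $c(\zeta)=\sum_jc_j\zeta^j$ with $cK=0$. Dividing by a power of $\zeta$, we may assume that $c_0\ne0$. Then $\sum_jc_jX^A_{s-j}$ is unresponsive and depends on $X_s^A$. ∎

### A.4 Proof of Theorem 9

For part 3, absorb $G$ into $\Delta$, enlarging $p$ if necessary. This does not change $\mathcal D$. Fix $z_*\in\mathcal Z$ and $c\ne0$ with $c^T\mathcal D\subseteq\mathbb Z$. On every path,
$$\cos\Big(2\pi c^T\big(X^A_{s+1}-\Delta(W_s^p,z_*)\big)\Big)=\cos\big(2\pi c^TN^A_{s+1}\big).$$
The left side is therefore unresponsive, and it depends on the latest treatment.

For parts 1 and 2, let $h$ be unresponsive with window length $q$. Fix $t$, and let $\mathcal H$ be a set of histories of probability one on which Definition 6 holds for $h$. Let $\Gamma_k$ be the group of homeomorphisms of $\mathbb R^{dk}$ generated by the maps $\Sigma_{\eta,z,z'}$ with $\eta\in\mathcal H$ and $z,z'\in\mathcal Z^k$. Since $h$ has neither $\eta$ nor $z$ as an argument, it is invariant under all of $\Gamma_q$.

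*Step 1: shifts of the latest treatment.* Write a point of $\mathbb R^{dk}$ as $(y,u,v)$. Here $y$ holds the first $k-1$ time steps, and $u,v$ are the last treatment and outcome. By (3) and (4), each generator, and hence each $\gamma\in\Gamma_k$, has the form
$$\gamma(y,u,v)=\big(\gamma'y,\;u+\tau(y),\;\sigma(y,v)\big),\qquad\gamma'\in\Gamma_{k-1}.$$
Every $\gamma'\in\Gamma_{k-1}$ occurs in this way.

Let $L_k(y)$ be the set of $g\in\mathbb R^a$ for which some element of $\Gamma_k$ sends $(y,u,v)$ to $(y,u+g,v)$ for all $u,v$. This is a subgroup of $\mathbb R^a$. Conjugating by $\gamma$ shows that
$$L_k(\gamma'y)=L_k(y).\tag{8}$$

Say that a window $w$ of length $p$ *matches* $y$ if their last $\min(p,k-1)$ entries agree. If $z,z'$ differ only in the last entry, then $\Sigma_{\eta,z,z'}$ fixes $y$ and $v$ and shifts $u$ by a difference of $\Delta$. By (S), the last $p$ values of $X$ and $Z$ in the histories $\eta\in\mathcal H$ form a dense set. Continuity of $\Delta$ gives
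$$D(w)\subseteq\overline{L_k(y)}\qquad\text{whenever $w$ matches $y$.}\tag{9}$$

It suffices to prove that $L_q(y)$ is dense for a dense set of $y$. Continuity then shows that $h(y,u,v)$ does not depend on $u$.

*Step 2: part 1.* We show by induction on $k$ that $L_k(y)$ is dense for every $y$. Suppose that this holds for smaller indices. Using $L_1$, we can move the first treatment of $y$ into any prescribed open set. Using $L_2$, we can then do the same for the second treatment without changing the first time step, and so on.

The treatment paths in the $\Gamma_{k-1}$-orbit of $y$ are therefore dense. Now $D(w)$ depends only on the treatments in $w$. By (8), (9) and continuity, $\overline{L_k(y)}\supseteq\mathcal D$, so $L_k(y)$ is dense. For $k=1$ the same inclusion follows from (9), because every window matches the empty path.

*Step 3: part 2.* Let $O$ be the set of $w$ for which $\mathcal D(w)$ is aperiodic. For a fixed open ball, the condition that the group generated by $\mathcal D(w)$ meets the ball is open in $w$. Thus $O$ is a dense $G_\delta$ set.

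Images and preimages of comeager sets under coordinate projections are comeager, the former by the Kuratowski–Ulam theorem. Hence, for a dense set of $y\in\mathbb R^{d(q-1)}$, every initial segment of $y$ is matched by a window in $O$. Fix such a $y$, and let $y_k$ be its initial segment of length $k-1$.

The group $L_1(y_1)$ is dense by (9). Suppose that $L_{k-1}(y_{k-1})$ is dense, and write $y_k=(y_{k-1},u,v)$. The orbit of $y_k$ contains $(y_{k-1},u',v)$ for a dense set of $u'$. Let $w\in O$ match $y_k$. By (8), (9) and continuity, $\overline{L_k(y_k)}\supseteq\mathcal D(w)$. Thus $L_k(y_k)$ is dense, and induction up to $k=q$ completes the proof. ∎

### A.5 Proofs of Theorem 11 and Corollary 12

**Proof of Theorem 11.** Put $h=m-\tilde m$, so that $\tilde N_{s+1}=N_{s+1}+h(X_s,Z_s)$. If $\tilde m$ fits, then Theorem 4 with $k=1$, together with (S) and continuity, shows that $h$ depends on $x$ alone. For such $h$, Theorem 4 says that $\tilde m$ fits exactly when the instrument cannot change $h(X_s)$, in the sense of Definition 6.

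Define $D_0=\{0\}$ and
$$D_{k+1}=\{m(x+g,z')-m(x,z):g\in D_k,\ x\in\mathbb R^d,\ z,z'\in\mathcal Z\}.$$
Two paths with the same starting point and noise differ after $k$ steps by an element of $D_k$. Conversely, every pair $(x,x+g)$ with $g\in D_k$ is the pair of endpoints of two such paths, because the noise can steer one path through prescribed points. By (S), their starting point can be approximated by the endpoints of histories in any set of probability one. Therefore $\tilde m$ fits exactly when $h$ is invariant under the closed subgroup $\Lambda'$ generated by $\bigcup_kD_k$.

Induction gives $D_k\subseteq\Lambda$, so $\Lambda'\subseteq\Lambda$. For the reverse inclusion, consider the set of $g$ such that $m(x+g,z')-m(x,z)\in\Lambda'$ for all $x,z,z'$. It is closed and contains every $D_k$. It is a subgroup, since
$$m(x+g-g',z')-m(x,z)=\big[m(x-g'+g,z')-m(x-g',z)\big]-\big[m(x,z)-m(x-g',z)\big].$$
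It therefore contains $\Lambda'$. Thus $\Lambda'$ satisfies (6), and $\Lambda\subseteq\Lambda'$. ∎

**Proof of Corollary 12.** The coordinate subspace of the descendants satisfies (6), so it contains $\Lambda$. Fix $z\ne z'$, and let $\mathbf e_i$ denote the coordinate vectors. Impose the following conditions.

- The constant $1$ and the functions $m_j(x,z')-m_j(x,z)$, for children $j$ of $I$, are linearly independent.
- For each $i\in A\cup B$, the constant $1$ and the functions $m_j(x+\mathbf e_i,z)-m_j(x,z)$, for children $j\ne i$ of $i$, are linearly independent.

By the first condition, $\Lambda$ contains a connected aperiodic subset of the coordinate subspace of the children of $I$. It therefore contains that subspace. Likewise, if $\Lambda$ contains $\mathbb R\mathbf e_i$, the second condition shows that it contains the subspace of the children of $i$. Thus it contains the subspace of all descendants.

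Each condition says that a determinant of finitely many function values can be made nonzero, and is therefore open. All of them hold for
$$m^*_j(x,\cdot)=x_j\Big(\sum_{i\in\mathrm{pa}(j)\setminus\{I\}}x_i+1_{\{I\to j\}}\,\varphi(\cdot)\Big),$$
where $\varphi$ is continuous with $\varphi(z')-\varphi(z)=1$. Indeed, the differences in question are then the functions $x_j$. For any $m$, the corresponding determinants of $m+\epsilon m^*$ are nonzero polynomials in $\epsilon$. This proves density. ∎

### A.6 Proof of Theorem 13

We show that $\tilde f$, combined with the true treatment equations, is an IV model that fits. Theorem 7 then applies.

Choose $q$ at least as large as the orders of both models. Let $S_t$ collect the last $q$ values of $X$ and of $Z$ in $H_t$. For $\beta\in B$, write
$$\tilde N^\beta_{t+k}=\phi_k(S_t,Z_t,\dots,Z_{t+k-1},N_{t+1},\dots,N_{t+k}),$$
where $\phi_k$ is continuous. By Theorem 4, it suffices to show that no $\phi_k$ depends on its $k$ instrument arguments. For $k=1$ this follows from (3). Assuming it for $k-1$, the function $\phi_k$ depends on at most the first of them, and we write $\phi_k(s,z,n)$.

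*Step 1: a conditional moment identity.* Given $(H_t,Z_t)$, the block $(N_{t+1},\dots,N_{t+k})$ is Gaussian with a fixed nonsingular covariance $\Omega_k$ and mean
$$M_t=\sum_{j\ge0}P_jN_{t-j}.$$
Iterating the autoregression shows that $P_j$ is an invertible block triangular matrix, not depending on $j$, times the stacked matrix $(\Pi_j;\dots;\Pi_{j+k-1})$. Define
$$\kappa(s,z,M)=E\arctan\phi_k(s,z,M+\xi),\qquad\xi\sim\mathcal N(0,\Omega_k).$$
This function is continuous, and it is real analytic in $M$. The exogeneity assumption on $\tilde N^B$ and (S) give, almost surely,
$$\kappa(S_t,z,M_t)=\kappa(S_t,z',M_t)\qquad\text{for all }z,z'.\tag{10}$$

*Step 2: for fixed $s$, the identity holds on an open set of means.* By (C), for each $r$, identity (10) holds for every $r$-step continuation of some history at time $t-r$. Choose a continuation with $S_t=s$, all its other $X$-values equal to zero, and all its other instrument values equal to a fixed $z_*$.

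Let $J_i$ be the derivative of the residual $N_l$ in (7) with respect to $X_{l-i}$ along the constant path $(0,z_*)$. In particular, $J_0=I_d$. For $q+p\le j\le r-p-1$, the derivative of $M_t$ with respect to $X_{t-j}$ is
$$Q_j=\sum_{i=0}^pP_{j-i}J_i.$$

We claim that the columns of the matrices $Q_j$, $j\ge q+p$, span $\mathbb R^{dk}$. Otherwise a nonzero row vector $c$ annihilates all of them. With $P(\zeta)=\sum_jP_j\zeta^j$ and $J(\zeta)=\sum_iJ_i\zeta^i$, the product $cP(\zeta)J(\zeta)$ is then a polynomial. Since $J(0)=I_d$, the function $cP(\zeta)$ is rational.

On the other hand, $cP_j=\sum_{i=0}^{k-1}c_i\Pi_{j+i}$ for row vectors $c_i$ that are not all zero. So $\zeta^{k-1}cP(\zeta)$ differs by a polynomial from
$$\Big(\sum_{i=0}^{k-1}c_i\zeta^{k-1-i}\Big)\Pi(\zeta).$$
This contradicts the assumption on $\Pi$, and proves the claim.

For $r$ large enough, varying the values $X_{t-j}$ therefore moves $M_t$ over an open set while $S_t=s$ stays fixed.

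*Step 3: deconvolution.* By analyticity, $\kappa(s,z,\cdot)=\kappa(s,z',\cdot)$ everywhere. Convolution with a nondegenerate Gaussian density is injective on bounded continuous functions. This is the completeness property used by Newey and Powell (2003). Hence $\phi_k(s,z,\cdot)=\phi_k(s,z',\cdot)$ for all $s,z,z'$, which completes the induction. ∎
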